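# The limits of consistency and adaptation for density and hazard rate estimators under asymptotically almost negatively associated samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how well any estimator can recover the density and the hazard rate, uniformly on a compact interval, from an identically distributed asymptotically almost negatively associated (AANA) sequence. If the dependence coefficients are only known to tend to zero, no estimator is consistent, even for densities with a bounded derivative. A family of nonincreasing coefficient sequences allows consistent estimation exactly when one null sequence eventually dominates each of its members. For coefficients $O(n^{-\alpha})$ and $\beta$-Hölder densities, the best convergence exponent is $\rho=\min\{\beta/(2\beta+2),\,2\alpha\beta/(2\beta+3)\}$. A single estimator, with a kernel of infinite order and a bandwidth chosen without knowing $\alpha$ or $\beta$, attains $n^{-\rho+o(1)}$ almost surely for each fixed sequence. No estimator can do so for all $(\alpha,\beta)$ with a factor $n^{o(1)}$ prescribed in advance.

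**KEYWORDS** AANA sequences; uniformly strong consistency; lower bounds; bandwidth selection; hazard rate

## 1. Introduction

Let $\{X_i\}_{i\ge1}$ have common distribution function $F$, density $f$ and hazard rate $r=f/(1-F)$. The usual estimators of $F$ and $f$ are

$$
F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad 
\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nk\Big(\frac{x-X_i}{h}\Big), \tag{1}
$$

where $k$ is a kernel and $h$ is a bandwidth. We work under the following dependence condition of Chandra and Ghosal (1996).

**Definition 1.1:** Let $0\le q(n)\to0$. We say that $\{X_i\}$ is AANA with coefficients $q$ if

$$
\operatorname{Cov}\{u(X_n),v(X_{n+1},\dots,X_{n+m})\}\le q(n)\{\operatorname{Var}u(X_n)\operatorname{Var}v(X_{n+1},\dots,X_{n+m})\}^{1/2} \tag{2}
$$

whenever $n,m\ge1$ and $u,v$ are nondecreasing in each argument and square integrable.

For independent samples with a Lipschitz density, the optimal uniform rate is $(\log n/n)^{1/3}$; see Khas'minskii (1979). For AANA samples, Wu and Wang (2019) gave the rate $(\log n/n)^{1/6}$ for the nearest neighbour estimator. Wu et al. (2025) stated the almost sure rate $(\log n/n)^{1/4}$ for kernel estimators of $f$ and $r$, with no condition on the speed of $q$. They suggested cross-validation for the bandwidth and left the optimal rates open. Ba et al. (2026) report faster upper bounds for a different dependence class. We know of no published lower bound for arbitrary estimators under AANA.

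The closest impossibility results concern other models. Adams and Nobel (1998) showed that no density estimator is consistent for all stationary ergodic processes, and Nobel et al. (1998) treated individual numerical sequences. Bakushinskii (1984) showed that an ill-posed problem cannot be regularized in the worst case without knowing the noise level. Under arbitrary contamination, Liu and Gao (2019) proved that minimax adaptation is possible to the smoothness or to the contamination proportion, but not to both.

A similar ambiguity arises under AANA. A narrow bump in the data may belong to $f$ or may be caused by dependence, and at a given sample size the two cannot be separated. However, $q(n)$ is indexed by the position of an observation, not by a lag. A spurious bump must therefore fade, and later observations can be used to audit earlier estimates. For almost sure rates along a fixed sequence, which is the setting of Wu et al. (2025), this permits more than minimax theory suggests.

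In this paper we determine when consistency is possible, find the optimal exponent, attain it adaptively, and show that the adaptation has an unavoidable cost. Section 2 lists the assumptions, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2. Basic assumptions

Let $J=[-1,1]$ and $\|g\|=\sup_J|g|$. Any compact interval reduces to $J$ by an affine change of variable. For $\beta>0$ and $b=\lceil\beta\rceil-1$, let $\mathcal H^\beta$ be the Banach space of functions on $\mathbb R$ with

$$
\|g\|_\beta=\sum_{j=0}^b\sup_{\mathbb R}|g^{(j)}|+\sup_{x\ne y}\frac{|g^{(b)}(x)-g^{(b)}(y)|}{|x-y|^{\beta-b}}<\infty .
$$

**Assumptions:**

- **(A1)** $\{X_i\}$ is identically distributed and AANA with coefficients $q$. It has density $f$, and $F(1)<1$.
- **(A2)** $f$ is bounded and has a bounded derivative.
- **(A3)** $q(n)=O(n^{-\alpha})$ and $f\in\mathcal H^\beta$, where $\alpha,\beta>0$.
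- **(A4)** $k$ is absolutely continuous, $\int k=1$ and $\int(1+u^2)k'(u)^2\,du<\infty$. It has order $\ell\in\{1,2,\dots,\infty\}$, meaning that $\int|u^jk(u)|\,du<\infty$ for integers $0\le j\le\ell$ and $\int u^jk(u)\,du=0$ for $1\le j<\ell$.

For a family $\mathcal Q$ of coefficient sequences, $\mathcal M(\mathcal Q)$ denotes the sequences satisfying (A1) and (A2) with some $q\in\mathcal Q$. We write $\mathcal M(\alpha,\beta)$ for those satisfying (A1) and (A3).

**Remark 2.1:** Assumptions (A1) and (A2) are those of Wu et al. (2025), with $F(1)<1$ ensuring that $r$ is defined on $J$. They correspond to $\beta=1$. The Gaussian and Epanechnikov kernels satisfy (A4) with $\ell=2$. A Schwartz function whose Fourier transform equals one near the origin has $\ell=\infty$. Our lower bounds allow any estimator $T_n=T_n(X_1,\dots,X_n)$ with measurable loss.

## 3. Main results

We first determine how much must be known about $q$.

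**Theorem 3.1:** *Let $\mathcal Q$ be a nonempty family of nonincreasing sequences tending to zero. The following are equivalent.*

*(a) There is a sequence $q^*(n)\to0$ such that each $q\in\mathcal Q$ satisfies $q(n)\le q^*(n)$ for all but finitely many $n$.*

*(b) There are estimators of $F$, $f$ and $r$ that are strongly consistent in the norm $\|\cdot\|$ for every sequence in $\mathcal M(\mathcal Q)$.*

*(c) At least one of $f(0)$ and $r(0)$ has an estimator that is consistent in probability for every sequence in $\mathcal M(\mathcal Q)$.*

*(d) $F(0)$ has an estimator that is strongly consistent for every sequence in $\mathcal M(\mathcal Q)$.*

**Remark 3.1:** The family of all nonincreasing null sequences violates (a), as $q(n)=1/n+\sup_{i\ge n}q^*(i)$ shows. Hence Theorems 3.1–3.3 of Wu et al. (2025), and their Lemma A.1 in the form quoted there, need a condition on $q$. No change of kernel, bandwidth or estimator removes this need. In particular, if an estimator of $f(0)$ is consistent for independent samples satisfying (A2), our proof produces an AANA sequence with standard normal marginals on which it is inconsistent.

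Next we consider polynomially decaying coefficients. Put

$$
\gamma(\alpha,\beta)=\min\Big\{\frac1{2\beta+2},\frac{2\alpha}{2\beta+3}\Big\},\qquad \rho(\alpha,\beta)=\beta\,\gamma(\alpha,\beta). \tag{3}
$$

In Theorems 3.2 and 3.4, $\theta$ stands for either $f$ or $r$.

**Theorem 3.2:** *Let $\alpha,\beta>0$ and $0<\eta_n\to0$. For any estimators $T_n$ of $\theta$, there is a sequence in $\mathcal M(\alpha,\beta)$ such that*

$$
\limsup_{n\to\infty}P\big(\|T_n-\theta\|\ge\eta_nn^{-\rho(\alpha,\beta)}\big)\ge\tfrac14 .
$$

*If $\beta=1$, its density can be taken to satisfy (A2).*

**Remark 3.2:** The sequence and its density do not change with $n$. For $\beta=1$ we have $\rho=\min\{1/4,\,2\alpha/5\}$. Thus the exponent $1/4$ of Wu et al. (2025) cannot be improved for any $\alpha$, and no estimator reaches it when $\alpha<5/8$. The customary condition $\sum q(n)^2<\infty$ is therefore not sufficient for it.

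We now construct an estimator that uses neither $\alpha$ nor $\beta$. For $\lambda\in(0,\infty)^2$ and integers $t\ge1$, define candidate estimators and a pilot estimator by

$$
G_t^\lambda=\hat f_{2^t,\,2^{-t\gamma(\lambda)}},\qquad \bar G_t=\hat f_{2^t,\,2^{-\sqrt t}} .
$$

Fix a countable dense set $S\subset(0,\infty)^2$ and enumerate $S\times\mathbb N$ as $(\lambda_i,C_i)$, $i\ge1$. Put

$$
G_{t,i}=G_t^{\lambda_i},\qquad e_{t,i}=C_i\,t\,2^{-t\rho(\lambda_i)}.
$$

We regard $e_{t,i}$ as a proposed error bound for $G_{t,i}$. Given $n\ge2$ observations, let $t=\lfloor\log_2n\rfloor$ and proceed as follows.

1. Retain an index $i\le t$ if $\|G_{s,i}-\bar G_t\|\le e_{s,i}+1/t$ for all $1\le s\le t$.
2. Find the largest $m\le t$ such that $\|G_{t,i}-G_{t,j}\|\le e_{t,i}+e_{t,j}$ for all retained $i,j\le m$.
3. Among the retained $i\le m$, take the first that minimizes $e_{t,i}$, and put $\tilde f_n=G_{t,i}$. If there is none, put $\tilde f_n=\bar G_t$.

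The corresponding hazard rate estimator is

$$
\tilde r_n(x)=\frac{\tilde f_n(x)}{1-F_{2^t}(-1)-\int_{-1}^x\tilde f_n(y)\,dy},\qquad x\in J, \tag{4}
$$

taken to be zero where the denominator is not positive.

**Theorem 3.3:** *Let (A4) hold. For every $\alpha>0$, every finite $\beta\in(0,\ell]$, every sequence in $\mathcal M(\alpha,\beta)$ and every $\varepsilon>0$,*

$$
\|\tilde f_n-f\|+\|\tilde r_n-r\|=O\big(n^{-\rho(\alpha,\beta)+\varepsilon}\big)\quad\text{a.s.}
$$

*If also $(\alpha,\beta)\in S$, the bound is $O(n^{-\rho(\alpha,\beta)}\log n)$ a.s.*

**Remark 3.3:** By Theorem 3.2, this one estimator has the optimal exponent in all these classes. Step 1 judges the past performance of each bandwidth with the present data. It borrows the idea of deciding countably many hypotheses in the limit from Cover (1973) and Dembo and Peres (1994). Step 2 is a pairwise comparison in the manner of Lepskii (1991).

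Any countable set of parameters can be included in $S$, so one might expect a logarithmic factor to suffice everywhere. The last theorem shows that it does not. Let

$$
\mathcal R=\Big\{(\alpha,\beta)\in(0,\infty)^2:\ \alpha\le\frac{2\beta+3}{4\beta+4}\Big\}.
$$

This is the region where $\rho=2\alpha\beta/(2\beta+3)$.

**Theorem 3.4:** *Let $\Gamma\subset\mathcal R$ be a closed line segment of positive length.*

*(i) Suppose that $\Gamma$ is vertical or has nonnegative slope, and that (A4) holds with $\ell\ge\beta$ throughout $\Gamma$. Then there are kernel estimators of $f$ and $r$ whose errors in $\|\cdot\|$ are $O(n^{-\rho(\lambda)}\log n)$ a.s. for every $\lambda\in\Gamma$ and every sequence in $\mathcal M(\lambda)$.*

*(ii) Suppose that $\Gamma$ has negative slope. Let $L_n\ge1$ satisfy $\log L_n=o(\log n)$. For any estimators $T_n$ of $\theta$, there are $\lambda\in\Gamma$ and a sequence in $\mathcal M(\lambda)$ such that*

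$$
\limsup_{n\to\infty}P\big(\|T_n-\theta\|\ge L_nn^{-\rho(\lambda)}\big)\ge\tfrac14 .
$$

**Remark 3.4:** For no estimator can the factor $n^\varepsilon$ in Theorem 3.3 be replaced by a fixed subpolynomial sequence, even one as large as $n^{1/\log\log n}$.

It is also essential that Theorem 3.3 concerns a fixed sequence. Take $(\alpha_1,\beta_2),(\alpha_2,\beta_1)\in\mathcal R$ with $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$. Apply Lemma A.5 below once, to the empty list and the standard normal density, with $h_n=n^{-2\alpha_1/(2\beta_1+3)}$, $a_n=ph_n^{\beta_1}/4$ and $\varepsilon_n=n^{-\alpha_1}$. For every large $n$, any estimator then has error at least $cn^{-2\alpha_1\beta_1/(2\beta_1+3)}$ with probability at least $0.3$ somewhere in one of the two classes, with the constants in (A3) bounded. This is polynomially worse than the optimal rate of either class.

## 4. Conclusion

The AANA condition alone does not allow consistent estimation of a density or a hazard rate. For nonincreasing coefficients, an eventual upper bound tending to zero is necessary and sufficient. Under polynomial decay the optimal exponent is $\rho$, and it can be attained almost surely without knowing the decay or the smoothness. The loss from this adaptation is subpolynomial for each sequence but has no prescribed subpolynomial bound. We have not determined the best logarithmic factor for known $(\alpha,\beta)$, and we make no finite-sample claim for the bandwidth rule.

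## Appendix. Proofs of Theorems 3.1–3.4

Write $D_n=F_n-F$ and $Q_n=\sum_{i\le n}q(i)$. The first lemma adapts the replacement argument that Shao (2000) used for negatively associated variables.

**Lemma A.1:** *Under (A1), for all $x$ and $n$,*

$$
E\big(|D_n(x)|-\sqrt{\log n/n}\big)_+^2\le(2+Q_n)^2/n^2 .
$$

*Proof.* Let $Y_i=I(X_i>x)$. Let $Y_1^*,Y_2^*,\dots$ be independent copies of $Y_1$, independent of $\{X_i\}$. Put

$$
d(z)=\big(|z-nEY_1|-\sqrt{n\log n}\big)_+,\qquad \Psi(z)=d(z+1)^2-d(z)^2 .
$$

Since $d^2$ is convex, $\Psi$ is nondecreasing. Since $d$ is 1-Lipschitz, $|\Psi(z)|\le2d(z+y)+1$ for $y\in\{0,1\}$.

Let $S_i=\sum_{j\le i}Y_j^*+\sum_{i<j\le n}Y_j$, $R_i=S_i-Y_i^*$ and $w_i=\{1+Ed(S_i)^2\}^{1/2}$. As $S_{i-1}=R_i+Y_i$,

$$
w_{i-1}^2-w_i^2=E\{(Y_i-Y_i^*)\Psi(R_i)\}=\operatorname{Cov}\{Y_i,\Psi(R_i)\}.
$$

After averaging over the starred variables, $\Psi(R_i)$ is a nondecreasing function of $X_{i+1},\dots,X_n$ with standard deviation at most $3w_i$. By (2),

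$$
w_{i-1}^2\le w_i^2+\tfrac32q(i)w_i\le\{w_i+q(i)\}^2 .
$$

Hoeffding's inequality gives $Ed(S_n)^2\le n^2\cdot2e^{-2\log n}=2$. Hence $w_0\le2+Q_n$. ∎

**Lemma A.2:** *Assume (A4) and take a sequence in $\mathcal M(\lambda)$, where $\lambda=(\alpha,\beta)$ and $\beta\le\ell$. Almost surely there is a finite $C$ such that, for all $t\ge1$ and all $\lambda'\le\lambda$ (coordinatewise),*

$$
\|G_t^{\lambda'}-f\|\le Ct^{2/3}2^{-t\rho(\lambda')},\qquad |D_{2^t}(-1)|\le Ct^{2/3}2^{-t\rho(\lambda)} . \tag{5}
$$

*Moreover, almost surely $\|\bar G_t-f\|\le1/t$ for all large $t$.*

*Proof.* Taylor's formula bounds the bias of $\hat f_{n,h}$ by $Ch^\beta$. Integration by parts gives

$$
\hat f_{n,h}(x)-E\hat f_{n,h}(x)=h^{-2}\int k'\Big(\frac{x-y}h\Big)D_n(y)\,dy . \tag{6}
$$

Put $\bar\alpha=\min(\alpha,3/4)$ and

$$
Z_n^2=\int\big(|D_n(y)|-\sqrt{\log n/n}\big)_+^2\,\frac{dy}{1+y^2}.
$$

Lemma A.1 gives $EZ_n^2=O(n^{-2\bar\alpha})$. By Chebyshev's inequality and the Borel–Cantelli lemma, $Z_n=O(t^{2/3}n^{-\bar\alpha})$ a.s. along $n=2^t$.

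By (A4), $k'$ is integrable and $\int k'((x-y)/h)^2(1+y^2)\,dy\le Ch$ for $x\in J$ and $h\le1$. Applying the Cauchy–Schwarz inequality in (6), we get, simultaneously for all $n=2^t$ and $h\in(0,1]$,

$$
\|\hat f_{n,h}-f\|\le Ct^{2/3}\big(h^\beta+n^{-1/2}h^{-1}+n^{-\bar\alpha}h^{-3/2}\big). \tag{7}
$$

Taking $h=2^{-\sqrt t}$ proves the assertion about $\bar G_t$.

For $\lambda'=(\alpha',\beta')\le\lambda$ and $\gamma'=\gamma(\lambda')$, we have $\gamma'(\beta'+1)\le1/2$ and $\gamma'(\beta'+3/2)\le\bar\alpha$. With $h=n^{-\gamma'}$, each of the three terms in (7) is thus at most $n^{-\rho(\lambda')}$.

Finally, the same Borel–Cantelli argument gives $|D_n(-1)|\le Ct^{2/3}(n^{-1/2}+n^{-\bar\alpha})$, and $\rho(\lambda)\le\min(1/2,\bar\alpha)$. ∎

We now prepare the lower bounds. Let $\varphi$ be the standard normal density, $p=\int_1^\infty\varphi$ and $a_0=\varphi(1)/4$. Then $2a_0<p<0.16$. Let $\mathcal D$ be the set of continuous densities $f$ with $f=\varphi$ outside $J$ and $\|f-\varphi\|\le a_0$. Fix a smooth function $\psi$, compactly supported in $(-1,1)$, with

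$$
\int\psi=0,\qquad \sup|\psi|=\psi(0)=1,\qquad\int_{-1}^0\psi\ne0 .
$$

For nondecreasing $u$, write $\Delta u=u(1)-u(-1)$.

A finite block of variables *has coefficient $\varepsilon$* if (2) holds within it with $\varepsilon$ in place of $q(n)$. By truncation it suffices to check bounded $u$ and $v$. We repeatedly use the following fact.

**Concatenation.** *Let $q$ be a nonincreasing null sequence. Place independent blocks one after another. If each block ending at a position $n$ has coefficient at most $q(n)$, the resulting sequence is AANA with coefficients $q$.*

Indeed, integrating $v$ over the later blocks preserves its monotonicity and the covariance in (2), and does not increase its variance.

**Lemma A.3:** *Let $\psi_1,\dots,\psi_B$ be supported in subintervals of $J$ with disjoint interiors, with $\int\psi_l=0$, $|\psi_l|\le a_0$ and $\int|\psi_l|\le\delta$. Let $0<w\le1$. Let $\Theta$ equal each of $\pm\psi_l$ with probability $w/(2B)$, and zero otherwise. For $f\in\mathcal D$, a block that is conditionally i.i.d. with density $f+\Theta$ has marginal density $f$ and coefficient $p^{-1}\delta\sqrt{w/B}$.*

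*Proof.* The marginal density is $f$ because $E\Theta=0$. Let $u$ be nondecreasing, and let $\Delta_l$ be its increment over the $l$th subinterval. Then $|\int u\psi_l|\le\delta\Delta_l$ and $\sum_l\Delta_l\le\Delta u$, so

$$
E\Big(\int u\Theta\Big)^2\le\frac{w\delta^2}{B}(\Delta u)^2 .
$$

For independent $X,X'$ with density $f$,

$$
\operatorname{Var}u(X)=\tfrac12E\{u(X)-u(X')\}^2\ge p^2(\Delta u)^2.
$$

If $v$ depends on the other coordinates, conditional independence gives $\operatorname{Cov}\{u(X_i),v\}=\operatorname{Cov}\{\int u\Theta,E(v\mid\Theta)\}$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is needed only for Theorem 3.2 outside $\mathcal R$. Its positivity argument is the recursion for matching polynomials of Heilmann and Lieb (1972).

**Lemma A.4:** *Let $\chi$ be supported in $J$, with $\int\chi=0$, $|\chi|\le a_0$ and $\int|\chi|\le p/(2\sqrt n)$. Let $U$ be uniform on $[-1,1]$. For each index set $I$ with $|I|\le n$ there is a bounded function $W_I$ such that, for every $f\in\mathcal D$,*

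$$
\pi_I=W_I\,E\Pi_I(U),\qquad\text{where }\ \Pi_I(z)=\prod_{j\in I}(f+z\chi)(x_j),
$$

*is the density of a block with marginal density $f$ and coefficient $0$. Its total variation distance from $E\Pi_I(U)$ is at most $0.05$.*

*Proof.* Let $\sigma(x)=I(x>1)-I(x<-1)$, $\sigma_i=\sigma(x_i)$ and $\kappa=1/(4n)$. Define

$$
W_I=\sum_{\mathfrak m}\prod_{\{i,j\}\in\mathfrak m}(-\kappa\sigma_i\sigma_j),
$$

where $\mathfrak m$ runs over all collections of disjoint pairs in $I$, including the empty one. For $i\notin I$ and $|I|<n$,

$$
W_{I\cup i}=W_I-\kappa\sigma_i\sum_{j\in I}\sigma_jW_{I\setminus j}. \tag{8}
$$

Induction gives $W_{I\cup i}\ge W_I/2>0$, since the induction hypothesis implies $0<W_{I\setminus j}\le2W_I$. As $\sigma\chi=0$ and $\int\sigma f=0$, (8) also shows that $\int\pi_{I\cup i}\,dx_i=\pi_I$. The $\pi_I$ are therefore consistent probability densities, with $\pi_{\{i\}}=f$.

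Integration by parts gives $E\{U\Pi_I(U)\}=E\{\tfrac12(1-U^2)\Pi_I'(U)\}$. Also $\chi(x_j)W_I=\chi(x_j)W_{I\setminus j}$. With (8), these yield

$$
\pi_{I\cup i}-f(x_i)\pi_I=\sum_{j\in I}W_{I\setminus j}\,E\Big[\Pi_{I\setminus j}(U)\Big\{\frac{1-U^2}2\chi(x_i)\chi(x_j)-\kappa(\sigma f)(x_i)(\sigma f)(x_j)\Big\}\Big]. \tag{9}
$$

Every bounded nondecreasing $u$ satisfies

$$
\Big|\int u\chi\Big|\le p\sqrt\kappa\,\Delta u\le\sqrt\kappa\int u\sigma f .
$$

Multiply (9) by $u(x_i)v(x_I)$ and integrate the $j$th term first over $x_i$ and $x_j$. The last inequality, applied to $u$ and to $v$ as a function of $x_j$, shows that each term is nonpositive. Thus $\operatorname{Cov}\{u(X_i),v(X_I)\}\le0$.

Under the product density $\Pi_I(z)$, the $\sigma_i$ are independent and centred, with variance $2p$. By orthogonality of their products,

$$
\int(W_I-1)^2\,\Pi_I(z)=\sum_{j\ge1}\binom{|I|}{2j}\{(2j-1)!!\}^2(2p\kappa)^{2j}\le\sum_{j\ge1}(p/2)^{2j}<0.01 .
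$$

The total variation distance is therefore at most $\frac12\sqrt{0.01}$. ∎

A *rule* specifies the length of a block and one of three constructions: i.i.d. sampling, Lemma A.3 with a given $\Theta$, or Lemma A.4 with given $n$ and $\chi$. A finite list $\mathcal L$ of rules and a density $f\in\mathcal D$ define a law $P_{\mathcal L,f}$ with independent blocks. The bounded factors $W_I$ do not depend on $f$. Hence there is a constant $C_{\mathcal L}$ with

$$
d_{TV}(P_{\mathcal L,f},P_{\mathcal L,g})\le C_{\mathcal L}\|f-g\|,\qquad f,g\in\mathcal D . \tag{10}
$$

Let $\theta_f$ denote either $f$ or its hazard rate. For $f\in\mathcal D$ and $x\in J$, we have $1-F(x)\ge p$ and $f(x)=(1-p)r(x)\exp(-\int_{-1}^xr)$. Both $f$ and $r$ are bounded uniformly over $\mathcal D$ on $J$. Thus, for some constant $\Lambda\ge1$,

$$
\Lambda^{-1}\|f-g\|\le\|\theta_f-\theta_g\|\le\Lambda\|f-g\|,\qquad f,g\in\mathcal D. \tag{11}
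$$

Put $c=1/(16\Lambda)$ and fix estimators $T_n$.

**Lemma A.5:** *Let $\mathcal L$ have total length $m\ge0$, and let $f\in\mathcal D$ satisfy $\|f-\varphi\|<a_0$. Let $0<a_n\to0$, $0<h_n\le1$ and $\varepsilon_n\ge0$. Suppose that, for all large $n$,*

$$
a_nh_n^{3/2}\le p\varepsilon_n/4\qquad\text{or}\qquad a_nh_n\le p/(4\sqrt n). \tag{12}
$$

*Then for every large $n$ there are $f^+\in\mathcal D$ and a list $\mathcal L^+$, obtained by appending a block of length $n-m$, such that*

$$
P_{\mathcal L^+,f^+}\big(\|T_n-\theta_{f^+}\|\ge2ca_n\big)\ge0.3,
$$

*and one of the following holds.*

- *(Signal) The new block is i.i.d., $\|f^+-f\|\le a_n$, and $\|f^+-f\|_\beta\le C_\beta a_nh_n^{-\beta}$ for every $\beta>0$. Here $C_\beta$ depends only on $\beta$ and $\psi$.*
- *(Noise) $f^+=f$, and the new rule has coefficient $\varepsilon_n$ for every density in $\mathcal D$.*

*Proof.* Write $a=a_n$, $h=h_n$ and $B=\lfloor1/h\rfloor\ge1/(2h)$. Define

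$$
\psi_l(x)=a\,\psi\Big(\frac{x+1-(2l-1)h}{h}\Big),\qquad 1\le l\le B .
$$

These functions have disjoint supports in $J$, and $\int|\psi_l|\le2ah$. For large $n$, the family

$$
\mathcal G=\{f+z\psi_l:\ 1/4\le|z|\le1,\ 1\le l\le B\}
$$

lies in $\mathcal D$. By (11), $\|\theta_g-\theta_f\|\ge4ca$ for $g\in\mathcal G$. Put $P^g=P_{\mathcal L,f}\otimes g^{\otimes(n-m)}$.

Suppose first that $P^g(\|T_n-\theta_g\|\ge2ca)\ge1/2$ for some $g\in\mathcal G$. Take $f^+=g$ and append an i.i.d. block. By (10), the new law is within $C_{\mathcal L}a$ of $P^g$, and this is at most $0.2$ for large $n$. The signal alternative holds.

Otherwise, the triangle inequality gives $P^g(\|T_n-\theta_f\|\ge2ca)\ge1/2$ for all $g\in\mathcal G$. Take $f^+=f$. If the first inequality of (12) holds, append the block of Lemma A.3 with $w=1$. Its coefficient is at most $2\sqrt2\,ah^{3/2}/p\le\varepsilon_n$, and the event has probability at least $1/2$. If the second holds, append the block of Lemma A.4 with $\chi=\psi_1$. Since $P(|U|\ge1/4)=3/4$, the event has probability at least $3/8-0.05>0.3$. ∎

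We pass to a single infinite sequence by accumulating perturbations along sparse sample sizes. This is a standard device for lower bounds at a fixed density; compare Birgé (1986).

**Lemma A.6:** *Start from $f_0=\varphi$ and the empty list, and apply Lemma A.5 repeatedly. The sequences $(a_n,h_n,\varepsilon_n)$ used at a step may depend on the earlier steps. Let step $\nu$ use sample size $n_\nu$ and amplitude $a^{(\nu)}$, and produce $(\mathcal L_\nu,f_\nu)$. If each $n_\nu$ is large enough, then $f_\nu$ converges uniformly to some $f\in\mathcal D$. The infinite sequence generated by all the rules at this $f$ satisfies*

$$
P\big(\|T_{n_\nu}-\theta_f\|\ge ca^{(\nu)}\big)\ge\tfrac14\qquad\text{for every }\nu . \tag{13}
$$

*Proof.* Put $d_0=a_0/2$. After step $\nu$, choose $d_\nu>0$ with $\Lambda d_\nu\le ca^{(\nu)}$ and $C_{\mathcal L_\nu}d_\nu\le0.05$. At step $\nu$, take $n_\nu$ so large that $a^{(\nu)}\le2^{-\nu}\min_{j<\nu}d_j$. Then $\|f_\nu-\varphi\|<a_0$ throughout, the limit $f$ exists, and $\|f-f_\nu\|\le d_\nu$. By (10) and (11), replacing $f_\nu$ by $f$ changes the law of the first $n_\nu$ observations by at most $0.05$ and the target by at most $ca^{(\nu)}$. ∎

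### A.1 Proof of Theorem 3.1

**(a) implies (b).** Put $b_n=2\sqrt{\log n/n}+n^{-1}\sum_{i\le n}q^*(i)$, which tends to zero. By Lemma A.1, every sequence in $\mathcal M(\mathcal Q)$ satisfies $\sup_xED_n(x)^2\le b_n^2$ for all large $n$. Choose $n_1<n_2<\cdots$ with $b_{n_m}\le m^{-3}$. Chebyshev's inequality at the $j/m$-quantiles of $F$, together with monotonicity, gives for large $m$

$$
P\Big(\sup_x|D_{n_m}(x)|>2/m\Big)\le m^3b_{n_m}^2\le m^{-3}.
$$

Hence $\sup_x|D_{n_m}(x)|=O(1/m)$ a.s.

For $n_m\le n<n_{m+1}$, estimate $F$ by $F_{n_m}$ and $f$ by $\hat f_{n_m,m^{-1/2}}$ with the Gaussian kernel. By (A2) and (6), the error of the latter is $O(m^{-1/2})$ a.s. Since $F(1)<1$, the plug-in estimator of $r$ is also strongly consistent on $J$.

Clearly (b) implies (c) and (d).

For the two remaining implications, it suffices to find integers $N_1<N_2<\cdots$ such that

$$
\text{every }q\in\mathcal Q\text{ satisfies }q(N_j)<1/j\text{ for all large }j. \tag{14}
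$$

Indeed, (a) then holds with $q^*(n)=1/j$ for $N_j\le n<N_{j+1}$.

Put $g_j(x)=\varphi(x)+a_0\psi(jx)$. Let $P_j$ be the law of an i.i.d. sequence with density $g_j$; this sequence belongs to $\mathcal M(\mathcal Q)$. Any $m$ coordinates from independent blocks of Lemma A.3 with $f=\varphi$ have joint density at most $\prod\frac54\varphi(x_i)\le2^m\prod g_j(x_i)$. This gives the following bound.

**Prefix bound.** *If $m$ such coordinates are followed by an independent i.i.d. sample from $g_j$, every event has probability at most $2^m$ times its $P_j$-probability.*

**(c) implies (a).** Let $\vartheta(f)$ be the quantity $f(0)$ or $r(0)$ that $T_n$ estimates consistently. For large $j$, $|\vartheta(g_j)-\vartheta(\varphi)|\ge a_0$. Choose strictly increasing $N_j>j$ with

$$
P_j\big(|T_{N_j}-\vartheta(g_j)|\ge a_0/2\big)\le2^{-j-1}.
$$

Suppose that (14) fails for some $q\in\mathcal Q$. Choose large indices $j_1<j_2<\cdots$ with $q(N_{j_\nu})\ge1/j_\nu$ and $j_{\nu+1}\ge N_{j_\nu}$, and put $N_{j_0}=0$. Fill the positions $(N_{j_{\nu-1}},N_{j_\nu}]$ with an independent block from Lemma A.3, using $f=\varphi$, $B=w=1$ and $\psi_1=g_{j_\nu}-\varphi$. Its coefficient is at most $2a_0/(pj_\nu)\le1/j_\nu$. The resulting sequence is in $\mathcal M(\mathcal Q)$ and has density $\varphi$.

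With probability $1/2$, block $\nu$ is drawn from $g_{j_\nu}$. Given this event, the prefix bound shows that $T_{N_{j_\nu}}$ is within $a_0/2$ of $\vartheta(g_{j_\nu})$ with probability at least $1/2$. Therefore $P(|T_{N_{j_\nu}}-\vartheta(\varphi)|\ge a_0/2)\ge1/4$ for every $\nu$, contrary to (c).

**(d) implies (a).** Now let $\vartheta(f)=F(0)$ and $2\delta=|\vartheta(g_1)-\vartheta(\varphi)|>0$. Choose a strictly increasing function $\tau$, with $\tau(m)>m$, such that

$$
P_1\big(|T_{\tau(m)}-\vartheta(g_1)|\ge\delta\big)\le4^{-m}.
$$

Let $N_j$ be the result of applying $\tau$ to $j$ a total of $j^2$ times. Suppose that (14) fails, and choose $j_\nu$ as before.

For each $j=j_\nu$, divide $(j,N_j]$ into $j^2$ consecutive blocks $(m,\tau(m)]$. Fill them independently by Lemma A.3 with $f=\varphi$, $B=1$, $w=j^{-2}$ and $\psi_1=g_1-\varphi$. Each has coefficient at most $1/j$. Fill all other positions with independent standard normal variables. The sequence is again in $\mathcal M(\mathcal Q)$, and the prefix bound still applies.

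Let $A_m$ be the event that block $(m,\tau(m)]$ is drawn from $g_1$. These events are independent, and their probabilities add up to $1/2$ for each $\nu$. Hence infinitely many occur a.s. By the prefix bound,

$$
P\big(A_m,\ |T_{\tau(m)}-\vartheta(g_1)|\ge\delta\big)\le2^{-m},
$$

which is summable. Thus $|T_n-\vartheta(\varphi)|>\delta$ infinitely often a.s., contrary to (d). ∎

### A.2 Proof of Theorem 3.2

Apply Lemma A.6, using at every step

$$
h_n=n^{-\gamma(\alpha,\beta)},\qquad a_n=c^{-1}\eta_nh_n^\beta,\qquad\varepsilon_n=n^{-\alpha}.
$$

If $\gamma=2\alpha/(2\beta+3)$, then $a_nh_n^{3/2}=o(\varepsilon_n)$. If $\gamma=1/(2\beta+2)$, then $a_nh_n=o(n^{-1/2})$. So (12) holds for large $n$.

Require also that $\eta_{n_\nu}\le2^{-\nu}$. Then $\sum_\nu\|f_\nu-f_{\nu-1}\|_\beta<\infty$, so $f\in\mathcal H^\beta$. When $\beta=1$, the derivatives of the smooth functions $f_\nu$ converge uniformly, so (A2) holds. By concatenation, the sequence is AANA with $q(n)=n^{-\alpha}$. Since $ca_n=\eta_nn^{-\rho(\alpha,\beta)}$, (13) is the assertion. ∎

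### A.3 Proof of Theorem 3.3

Fix an outcome for which the conclusions of Lemma A.2 hold. Call an index $i$ *valid* if $\|G_{s,i}-f\|\le e_{s,i}$ for all $s\ge1$.

A valid index is retained for all large $t$, because eventually $\|\bar G_t-f\|\le1/t$. If $i$ is not valid, then $\|G_{s,i}-f\|>e_{s,i}$ for some fixed $s$. Since $\bar G_t\to f$, this $s$ causes $i$ to be discarded for all large $t$.

Fix a valid index $i$. For all large $t$, the retained indices in $\{1,\dots,i\}$ are exactly the valid ones. Any two valid indices pass the comparison in Step 2, so $m\ge i$. The index $j$ selected in Step 3 then satisfies $e_{t,j}\le e_{t,i}$, and

$$
\|\tilde f_n-f\|\le\|G_{t,j}-G_{t,i}\|+\|G_{t,i}-f\|\le3e_{t,i}.
$$

Let $\lambda'\in S$ with $\lambda'\le(\alpha,\beta)$. By (5), the index of $(\lambda',C')$ is valid when the integer $C'$ is large enough. As $n/2<2^t\le n$, we obtain

$$
\|\tilde f_n-f\|=O(n^{-\rho(\lambda')}\log n).
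$$

Both claims for $\tilde f_n$ follow, because $S$ is dense and $\rho$ is continuous.

On $J$, the denominator in (4) differs from $1-F$ by at most $|D_{2^t}(-1)|+2\|\tilde f_n-f\|$. Since $f$ is bounded and $1-F\ge1-F(1)>0$ on $J$, the second bound in (5) gives the same rates for $\tilde r_n$. ∎

### A.4 Proof of Theorem 3.4

**(i)** Label the endpoints of $\Gamma$ so that $\lambda^-\le\lambda^+$ coordinatewise. For $t=\lfloor\log_2n\rfloor$ and $0\le j\le t$, put

$$
\mu_j=\lambda^-+\frac jt(\lambda^+-\lambda^-),\qquad e_j=t\,2^{-t\rho(\mu_j)} .
$$

The $e_j$ are nonincreasing, since $\rho$ is nondecreasing in each argument. Estimate $f$ by $G_t^{\mu_j}$ for the largest $j$ such that $\|G_t^{\mu_j}-G_t^{\mu_i}\|\le2e_i$ for all $i\le j$.

Let the data belong to $\mathcal M(\lambda)$ with $\lambda\in\Gamma$, and let $j_0$ be the largest index with $\mu_{j_0}\le\lambda$. By (5), almost surely for all large $t$ we have $\|G_t^{\mu_i}-f\|\le e_i$ for all $i\le j_0$. The selected index is then at least $j_0$, and the error is at most $3e_{j_0}$. As $\rho$ is Lipschitz on $\Gamma$, $e_{j_0}=O(t2^{-t\rho(\lambda)})$. The hazard rate is handled by (4), as in Section A.3.

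**(ii)** Write $\Gamma=\{(\alpha,b(\alpha)):\alpha\in K_0\}$, where $K_0$ is a compact interval and $b$ is continuous and strictly decreasing. We run Lemma A.6 while constructing nested compact intervals $K_\nu$ of positive length.

At step $\nu$, choose interior points $\alpha_1<\alpha_2$ of $K_{\nu-1}$, and put

$$
\beta_\circ=b(\alpha_2),\qquad\rho_\circ=\frac{2\alpha_1\beta_\circ}{2\beta_\circ+3}.
$$

On $\Gamma$ we have $\rho=2\alpha\beta/(2\beta+3)$, and this expression is strictly increasing in each argument. So $\rho(\alpha,b(\alpha))>\rho_\circ$ at both $\alpha=\alpha_1$ and $\alpha=\alpha_2$. Choose $\delta,\zeta>0$ such that

$$
K^-=[\alpha_1-\zeta,\alpha_1]\quad\text{and}\quad K^+=[\alpha_2,\alpha_2+\zeta]
$$

lie in $K_{\nu-1}$, and $\rho(\alpha,b(\alpha))\ge\rho_\circ+\delta$ on both. Use the sequences

$$
h_n=n^{-2\alpha_1/(2\beta_\circ+3)},\qquad a_n=2^{-\nu}\frac p4\,h_n^{\beta_\circ}=2^{-\nu}\frac p4\,n^{-\rho_\circ},\qquad\varepsilon_n=n^{-\alpha_1}.
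$$

They satisfy the first inequality of (12). Since $L_n=n^{o(1)}$, we may take $n_\nu$ so large that, in addition to the requirements of Lemma A.6,

$$
ca^{(\nu)}\ge L_{n_\nu}n_\nu^{-\rho_\circ-\delta}. \tag{15}
$$

If Lemma A.5 gives the noise alternative, put $K_\nu=K^-$. If it gives the signal alternative, put $K_\nu=K^+$.

Take $\alpha\in\bigcap_\nu K_\nu$ and $\beta=b(\alpha)$. We check that the limiting sequence belongs to $\mathcal M(\alpha,\beta)$.

At a noise step, $\alpha\le\alpha_1$, so the new block has coefficient at most $n_\nu^{-\alpha}$. At a signal step, the new block is i.i.d. By concatenation, the sequence is AANA with $q(n)=n^{-\alpha}$.

The density changes only at signal steps. There $\alpha\ge\alpha_2$, so $\beta\le\beta_\circ$ and

$$
\|f_\nu-f_{\nu-1}\|_\beta\le C_\beta2^{-\nu}h_{n_\nu}^{\beta_\circ-\beta}\le C_\beta2^{-\nu}.
$$

Hence $f\in\mathcal H^\beta$.

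Finally, $\rho(\alpha,\beta)\ge\rho_\circ+\delta$ for the values $\rho_\circ$ and $\delta$ of every step. Combining (13) and (15),

$$
P\big(\|T_{n_\nu}-\theta_f\|\ge L_{n_\nu}n_\nu^{-\rho(\alpha,\beta)}\big)\ge\tfrac14\qquad\text{for every }\nu .
$$

This proves (ii). ∎
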